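# The Worst-Case Convergence Rate of Frank-Wolfe on Saddle Point Formulations of Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

FWLP is a first-order primal-dual algorithm for linear programming proposed by Hough, who left its convergence open and estimated from experiments that its error after $k$ iterations is $\mathcal O(1/\sqrt k)$.

We prove that on a linear program with $m$ equality constraints the primal-dual gap of FWLP is $\mathcal O(k^{-1/(m+1)})$ under any tie-breaking, with a constant depending on the problem data. The KKT error obeys the same bound when the algorithm's artificial bounds hold strictly at an optimal pair. The exponent is optimal for every $m$, provided that the choice among equally violated dual constraints may be made adversarially. We also give a linear program with three equality constraints on which, from a relatively open set of starting points, FWLP meets no ties and has error $\Theta(k^{-1/3})$. Hence no tie-breaking rule gives the iterates the rate $\mathcal O(1/\sqrt k)$ on all linear programs.

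## 1 Introduction

First-order methods are attractive for very large linear programs because they avoid matrix factorizations. FWLP, introduced in Hough's thesis [7], is among the simplest of them. It moves the primal iterate toward the vertex belonging to a most violated dual constraint, and then moves the dual iterate according to the signs of the new residual. Its primal update uses at most one column of the constraint matrix.

The main theoretical results of the thesis, Theorems 6.1.5 and 6.1.6, concern a single iteration. They show that the primal-dual gap contracts by the factor $k/(k+1)$ as long as the selected vertex remains optimal. They do not control a change of vertex, and so give no convergence guarantee. The experiments in [7, Section 6.6] suggest the worst-case rate $\mathcal O(1/\sqrt k)$.

We bound the total effect of all changes of vertex, without modifying the algorithm.

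1. Every run has gap $\mathcal O(k^{-1/(r+1)})$, where $r\le m$ is the rank of the constraint matrix (Theorem 5.1.5). The constant depends on the data, but the exponent does not depend on the number of variables.
2. For every $m$ there is a linear program with $m$ equality constraints and a run with gap $\Omega(k^{-1/(m+1)})$ at all iterations (Theorem 5.3.4). For $m\ge2$ this run chooses adversarially among the most violated constraints.
3. For $m=3$ there is a linear program with a relatively open set of starting points from which no ties occur and the gap is $\Theta(k^{-1/3})$ (Theorem 5.4.3).

Both lower bounds concern the iterates of FWLP, rather than a further average of them.

**Outline.** Sections 2 and 3 give the notation and the algorithm. Section 4 reviews related work. Section 5 proves the three results, and Section 6 lists what remains open.

## 2 Notation

We write $e$ for the all-ones vector, $e_i$ for a standard basis vector, and $[x]_+$ for the positive part of $x$. The function $\operatorname{sgn}$ acts entrywise, and $\operatorname{sgn}(0)$ may be any number in $[-1,1]$. The largest and smallest entries of a vector $U$ are $\max U$ and $\min U$. The letters $C$ and $\kappa$ denote positive constants that do not depend on the iteration. The value of $C$ may change from line to line.

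## 3 Background

### 3.1 The FWLP algorithm

For $A\in\mathbb R^{m\times n}$, consider the linear program and its dual
$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y\le c\}.$$
Given $\xi,\eta>0$, define
$$\mathcal X=\{x\ge0: e^\top x\le\xi\},\qquad \mathcal Y=[-\eta,\eta]^m,\qquad \mathcal L(x,y)=c^\top x+y^\top(b-Ax).$$

FWLP [7, Algorithm 6.1] sets $s_k=0$ if $A^\top y_k\le c$. Otherwise it sets $s_k=\xi e_i$, where $i$ is an index of a smallest entry of $c-A^\top y_k$. It then updates
$$x_{k+1}=\frac{kx_k+s_k}{k+1},\qquad y_{k+1}=\frac{ky_k+\eta\operatorname{sgn}(b-Ax_{k+1})}{k+1}. \tag{3.1}$$
Thus $s_k$ minimizes $\mathcal L(\cdot,y_k)$ over $\mathcal X$, and $\eta\operatorname{sgn}(b-Ax_{k+1})$ maximizes $\mathcal L(x_{k+1},\cdot)$ over $\mathcal Y$.

A **run** is any sequence generated in this way from $(x_1,y_1)\in\mathcal X\times\mathcal Y$. It is **tie-free** if this minimizer and this maximizer are unique at every iteration.

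### 3.2 Measures of error

The primal-dual gap $\max_{\mathcal Y}\mathcal L(x,\cdot)-\min_{\mathcal X}\mathcal L(\cdot,y)$ equals
$$\rho(x,y)=\eta\|b-Ax\|_1+\xi\|[A^\top y-c]_+\|_\infty+c^\top x-b^\top y. \tag{3.2}$$
We write $\rho_k=\rho(x_k,y_k)$. Up to the choice of norm, the KKT error used in [7] is
$$E(x,y)=\|b-Ax\|_1+\|[A^\top y-c]_+\|_\infty+[c^\top x-b^\top y]_+ .$$

**Assumption 1.** There is an optimal pair $(x^*,y^*)$ with $e^\top x^*<\xi$ and $\|y^*\|_\infty<\eta$.

This assumption is also made in [7, Chapter 6]. The next fact follows from the argument of [9, Theorem 2].

**Fact 3.2.1.** Under Assumption 1, $\kappa E\le\rho\le CE$ on $\mathcal X\times\mathcal Y$.

*Proof.* The upper bound is clear. For the lower bound, substitute
$$c^\top x\ge b^\top y^*-\|y^*\|_\infty\|b-Ax\|_1,\qquad b^\top y\le c^\top x^*+e^\top x^*\,\|[A^\top y-c]_+\|_\infty$$
into (3.2). Since $c^\top x^*=b^\top y^*$, this bounds the first two terms of $E$ by $C\rho$. The third is at most $\rho$. □

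## 4 Literature Review

### 4.1 Frank-Wolfe for saddle point problems

Hough and Vavasis [9] prove the rate $\mathcal O(1/\sqrt k)$ for FWLP-P, a regularized variant whose subproblems are projections. They leave FWLP itself open. The version of FWLP with simultaneous updates is an instance of Hammond's generalized fictitious play [5]. Hough [8] proves that this method converges for monotone variational inequalities, with rates when the feasible set is strongly convex. That paper notes that the alternating update places FWLP outside its framework. Harks [6] obtains rates on polytopes under a coercivity condition on the Jacobian, whereas the Jacobian in our problem is skew-symmetric.

### 4.2 Fictitious play

Gidel, Jebara and Lacoste-Julien [4] observe that Frank-Wolfe on a bilinear problem over polytopes is Brown's fictitious play [2], with the vertices as pure strategies. Robinson [11] proved that fictitious play converges, with simultaneous or alternating updates. Shapiro [12] extracted from her proof the rate $\mathcal O(k^{-1/(p+q-2)})$ for a $p\times q$ game. For runs of FWLP that select vertices, this route gives the exponent $1/(2^m+n-1)$. We use Robinson's vector systems and her idea of restricting a short time window to a subgame, but our induction is on the rank.

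For simultaneous fictitious play, Daskalakis and Pan [3] obtain the lower bound $\Omega(k^{-1/p})$ on the $p\times p$ identity matrix with adversarial ties. They nest slow executions inside one another and pad them to the right length, and we borrow that plan in Section 5.3. Wang [13] obtains $\Omega(k^{-1/3})$ without ties after the first step. Abernethy, Lazarsfeld and Wibisono [1] extend this to arbitrarily slow polynomial rates. Like these two constructions, our tie-free example repeats an inner cycle within an outer one, and uses an extra strategy to set the initial state. For alternating fictitious play, Lazarsfeld et al. [10] prove an $\Omega(\sqrt k)$ lower bound on the regret.

The constructions in [1, 3, 13] do not apply directly to FWLP, which alternates and whose dual player is confined to a cube.

## 5 The Convergence Rate of FWLP

### 5.1 An upper bound

We first work with an arbitrary matrix $M\in\mathbb R^{I\times J}$. Let $Z_I\subseteq\mathbb R^I$ and $Z_J\subseteq\mathbb R^J$ be the subspaces of vectors whose entries sum to zero. The **interaction rank** of $M$ is the rank of the bilinear form $\mu^\top M\lambda$ on $Z_I\times Z_J$.

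**Definition 5.1.1.** A **play** of $M$ is a sequence $(U_t,V_t)\in\mathbb R^I\times\mathbb R^J$, $0\le t\le T$, with
$$U_{t+1}=U_t+M\lambda_t,\qquad V_{t+1}=V_t+M^\top\mu_t .$$
Here $\lambda_t$ is a probability vector supported on the smallest entries of $V_t$, and $\mu_t$ is a probability vector supported on the largest entries of $U_{t+1}$. The initial vectors are arbitrary. We set $H_t=\max U_t-\min V_t$ and call $H_t-H_s$ the **gain** on $[s,t]$.

By scaling, we assume in the proofs that $|M_{ij}|\le1$. The **slack** of row $i$ at time $t$ is $\max U_t-U_t(i)$, and that of column $j$ is $V_t(j)-\min V_t$. One step changes $H_t$ and each slack by at most $2$.

The **active submatrix** of a time interval consists of the rows and columns whose slack vanishes at some time in the interval. Restricting the play to these indices and times gives a play of the active submatrix with the same gain. On an interval of length $\ell$, all these indices have slack at most $2\ell$ throughout.

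Call $\lambda\in Z_J$ **null** if $\mu^\top M\lambda=0$ for all $\mu\in Z_I$, that is, if $M\lambda$ is a multiple of $e$. Null vectors in $Z_I$ are defined symmetrically. We call $M$ **balanced** if $M\lambda=0$ and $M^\top\mu=0$ for all null $\lambda$ and $\mu$.

**Lemma 5.1.2.** Let $S$ be a submatrix of $M$, with rows $I'$ and columns $J'$, having the same interaction rank as $M$.

(a) Every vector of $Z_I$ is the sum of a vector of $Z_{I'}$ and a null vector of $M$. The same holds for $Z_J$ and $Z_{J'}$.

(b) Every null vector of $S$, padded with zeros, is null for $M$.

*Proof.* Let $d$ be the common rank. The map sending $\mu\in Z_I$ to the functional $\mu^\top M$ on $Z_J$ has a $d$-dimensional image. The image of $Z_{I'}$ has dimension $d$ even after restriction to $Z_{J'}$. The two images therefore coincide, which proves (a). If $\mu$ is null for $S$, then $\mu^\top M$ vanishes on $Z_{J'}$ and on the null vectors of $M$. By (a) it vanishes on $Z_J$. The arguments for columns are symmetric. □

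The next lemma shows that a balanced play gains little between two visits to the same submatrix of full rank, however far apart they are.

**Lemma 5.1.3.** Let $M$ be balanced and let $S$ be as in Lemma 5.1.2. If all rows and columns of $S$ have slack at most $2L$ at two times $s<t$, then $H_t-H_s\le CL$, where $C$ depends only on $M$.

*Proof.* Let $\Lambda=\sum_{s\le l<t}\lambda_l$ and $\Theta=\sum_{s\le l<t}\mu_l$, and put
$$a=\max U_t-\max U_s,\qquad a'=\min V_t-\min V_s .$$
Since $M\Lambda=U_t-U_s$, we have $|(M\Lambda)_i-a|\le2L$ for $i\in I'$.

Fix $i_0\in I'$ and apply Lemma 5.1.2(a) to $e_i-e_{i_0}$. As $M$ is balanced, this expresses every row of $M$ as an affine combination of the rows indexed by $I'$. Hence $|(M\Lambda)_i-a|\le CL$ for all $i\in I$. In the same way, $|(M^\top\Theta)_j-a'|\le CL$ for all $j\in J$.

Both $\Lambda/(t-s)$ and $\Theta/(t-s)$ are probability vectors. So the number $\Theta^\top M\Lambda/(t-s)$ lies within $CL$ of both $a$ and $a'$. Since $H_t-H_s=a-a'$, the lemma follows. □

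**Theorem 5.1.4.** If $M$ has interaction rank $d$, then every play of $M$ of length $T\ge1$ satisfies
$$H_T-H_0\le C\,T^{d/(d+1)},$$
where $C$ depends only on $M$.

*Proof.* We use induction on $d$. Choose a probability vector $\lambda_T$ supported on the smallest entries of $V_T$. For $t<T$,
$$\max U_{t+1}=\mu_t^\top U_{t+1}\le\max U_t+\mu_t^\top M\lambda_t,$$
$$\min V_{t+1}=\lambda_{t+1}^\top V_{t+1}\ge\min V_t+\mu_t^\top M\lambda_{t+1}.$$
Thus $H_{t+1}-H_t\le\mu_t^\top M(\lambda_t-\lambda_{t+1})$. If $d=0$, we may replace $\mu_t$ by $\mu_0$ in this bound. The sum then telescopes and is at most $2$.

Now let $d\ge1$ and $\alpha=d/(d+1)$.

*Case 1: $M$ is balanced.* Let $L=\lceil T^\alpha\rceil$, and divide $[0,T]$ into at most $2T/L$ windows of length at most $L$. Process the windows from left to right.

If the active submatrix $S$ of the current window has interaction rank less than $d$, the induction hypothesis bounds the gain on the window by $CL^{(d-1)/d}$. Otherwise, jump to the end of the last window whose active submatrix is $S$. By Lemma 5.1.3, the gain over the whole jump is at most $CL$. Each of the finitely many submatrices causes at most one jump. Therefore
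$$H_T-H_0\le CL+C\,\frac TL\,L^{(d-1)/d}\le CT^\alpha .$$

*Case 2: $M$ is not balanced.* Let $\mathcal S$ be the set of unbalanced submatrices of interaction rank $d$. We show that each of them can be active only near one point in time.

For $S\in\mathcal S$, fix a null vector of $S$ with $S\lambda=e$ or with $S^\top\mu=e$. Consider the first alternative, the second being symmetric. By Lemma 5.1.2(b), $M\lambda=e$. Hence $\lambda^\top V_t$ increases by exactly one at each step, and $\lambda^\top V_t=t-\tau_S$ for some real $\tau_S$.

The entries of $\lambda$ sum to zero, so $\lambda^\top V_t$ is also the $\lambda$-weighted sum of the slacks of the columns of $S$. It follows that, for some $K\ge1$ depending only on $M$,
$$S\in\mathcal S\text{ is the active submatrix of }[t,t+\ell]\quad\Longrightarrow\quad|t-\tau_S|\le K\ell. \tag{5.1}$$

Let $\delta(t)=\min_{S\in\mathcal S}|t-\tau_S|$. Divide $[0,T]$ into consecutive intervals, giving the one that starts at $t$ the length
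$$\ell=\max\{1,\lfloor\delta(t)/(2K)\rfloor\},$$
and truncating the last interval at $T$. By (5.1), an interval of length greater than one has an active submatrix that is balanced or has interaction rank less than $d$. By Case 1 and the induction hypothesis, each interval of length $\ell$ therefore has gain at most $C\ell^\alpha$. For $\ell=1$ this bound is trivial.

The last interval contributes at most $CT^\alpha$. For any other interval and each integer $s\in[t,t+\ell)$,
$$1+\delta(s)\le\delta(t)+\ell\le(4K+1)\ell .$$
Since $\alpha<1$, this gives $\ell^\alpha\le C\sum_{t\le s<t+\ell}(1+\delta(s))^{\alpha-1}$. Finally,
$$\sum_{s=0}^{T-1}(1+\delta(s))^{\alpha-1}\le\sum_{S\in\mathcal S}\sum_{s=0}^{T-1}(1+|s-\tau_S|)^{\alpha-1}\le2|\mathcal S|\sum_{i=1}^Ti^{\alpha-1}\le CT^\alpha .$$
Adding the gains completes the induction. □

**Theorem 5.1.5.** Let $r=\operatorname{rank}A$. There is a constant $C$, depending only on $A,b,c,\xi,\eta$, such that every run of FWLP satisfies
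$$\rho_k\le C\,k^{-1/(r+1)}\qquad\text{for all }k\ge1 .$$
Under Assumption 1, a bound of the same form holds for $E(x_k,y_k)$.

*Proof.* Let $y^i$, $i\in I$, be the vertices of $\mathcal Y$, and let $x^j$, $j\in J$, be those of $\mathcal X$. Put $M_{ij}=\mathcal L(x^j,y^i)$. For $\mu\in Z_I$ and $\lambda\in Z_J$,
$$\mu^\top M\lambda=-\Big(\sum_i\mu_iy^i\Big)^{\!\top}A\Big(\sum_j\lambda_jx^j\Big).$$
The two sums range over all of $\mathbb R^m$ and $\mathbb R^n$, so $M$ has interaction rank $r$.

Define $U_{k-1}(i)=k\mathcal L(x_k,y^i)$ and $V_{k-1}(j)=k\mathcal L(x^j,y_k)$. The points $s_k$ and $\eta\operatorname{sgn}(b-Ax_{k+1})$ are convex combinations of optimal vertices of their subproblems. Since $\mathcal L$ is affine in each argument, (3.1) shows that $(U_t,V_t)$ is a play of $M$. Moreover $H_{k-1}=k\rho_k$.

Theorem 5.1.4 gives $k\rho_k\le\rho_1+Ck^{r/(r+1)}$, and $\rho$ is bounded on $\mathcal X\times\mathcal Y$. The last claim follows from Fact 3.2.1. □

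### 5.2 Constructing slow runs

Our lower bounds are easier to describe in the variables $u_k=k(b-Ax_k)$ and $v_k=ky_k$. Let $\mathcal C\subseteq\mathbb Z^m$ be a finite set whose convex hull has the origin in its interior, and let $g(v)=\max_{q\in\mathcal C}q^\top v$.

An **orbit** of $\mathcal C$ is a sequence $(u_k,v_k)_{k\ge1}$ satisfying
$$q_k\in\operatorname*{argmax}_{q\in\mathcal C}q^\top v_k,\qquad u_{k+1}=u_k-q_k,\qquad v_{k+1}=v_k+\operatorname{sgn}(u_{k+1}). \tag{5.2}$$
We also require that $\|v_1\|_\infty\le1$, that every $v_k$ is nonzero, and that no $u_{k+1}$ has a zero entry.

**Lemma 5.2.1.** For every orbit there is a linear program with $m$ independent equality constraints and $|\mathcal C|+1$ variables, satisfying Assumption 1 with $\xi=\eta=1$, that has a run with
$$k\rho_k=\|u_k\|_1+g(v_k)+\gamma$$
for a constant $\gamma>0$. The run never evaluates $\operatorname{sgn}(0)$. It is tie-free if every maximizer in (5.2) is unique.

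*Proof.* Choose any $b$ with $-b$ in the interior of $\operatorname{conv}\mathcal C$. Give $A$ a column $q+b$ of cost zero for each $q\in\mathcal C$. Add a last column $b-u_1$ of cost $\gamma=\|b-u_1\|_1+1$. These columns span $\mathbb R^m$.

For small $\varepsilon>0$ we can write $\varepsilon b=\sum_q\theta_qq$ with $\theta$ a probability vector. Then $x^*=(\theta,0)/(1+\varepsilon)$ and $y^*=0$ are feasible with objective value zero. So Assumption 1 holds.

Start from $x_1=e_n$ and $y_1=v_1$. The last dual constraint holds strictly on $\mathcal Y$, so its column is never selected. If $ky_k=v_k$, the constraint of $q$ is violated by $(q+b)^\top v_k/k$. The largest of these numbers is positive, because $v_k\ne0$ and $-b$ is an interior point. FWLP may therefore select the column of $q_k$, and must do so if $q_k$ is the unique maximizer.

By induction, $k(b-Ax_k)=u_k$, $ky_k=v_k$ and $kc^\top x_k=\gamma$. Substituting into (3.2) proves the formula. □

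### 5.3 A matching lower bound

We add one coordinate at a time. The new coordinate oscillates, and during one of its swings the earlier coordinates build up an oscillation of their own and then undo it by retracing their steps. This lengthens the swing. To make retracing possible, we split each update of $u$ into two halves.

For a finite set $Q\subseteq\mathbb Z^d$, let $Q(v)$ be the set of maximizers of $q^\top v$ over $Q$.

**Definition 5.3.1.** A **$Q$-path** of length $\ell\ge0$ is a sequence $v_0,\dots,v_\ell\in\mathbb Z^d$, together with vectors $\pi_0,\dots,\pi_\ell$, such that $\pi_0=\pi_\ell=0$ and, for $0\le t<\ell$,
$$u_{t+1}=\pi_t-q_t,\qquad v_{t+1}=v_t+\operatorname{sgn}(u_{t+1}),\qquad \pi_{t+1}=u_{t+1}-q'_{t+1}.$$
Here $q_t\in Q(v_t)$, $q'_{t+1}\in Q(v_{t+1})$, and $u_{t+1}$ has no zero entry.

Paths can be concatenated. They can also be reversed, by negating every $\pi_t$ and $u_t$ and exchanging the roles of $q$ and $q'$. Along a path we have $u_{t+1}=u_t-(q_t'+q_t)$, so (5.2) holds with $\mathcal C=Q+Q$.

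Let $W_d=3^d$. Let $Q_0$ consist of the single point of $\mathbb R^0$, and define
$$Q_d=\{(2q,-W_d),\ (q,-W_d),\ (q,W_d): q\in Q_{d-1}\}.$$
Write $g_d(v)=\max_{q\in Q_d}q^\top v$. By induction, $\|q\|_1<W_{d+1}$ for $q\in Q_d$, and
$$g_d(v,z)=\max\{2g_{d-1}(v)-W_dz,\ g_{d-1}(v)+W_dz\}\ge g_{d-1}(v)+W_d|z|. \tag{5.3}$$
In particular, the origin is interior to $\operatorname{conv}Q_d$.

Put $\varphi(v,z)=2W_dz-g_{d-1}(v)$. For $q\in Q_{d-1}(v)$, equation (5.3) gives
$$(2q,-W_d)\in Q_d(v,z)\ \text{ if }\varphi(v,z)\le0,\qquad (q,W_d)\in Q_d(v,z)\ \text{ if }\varphi(v,z)\ge0. \tag{5.4}$$
By the bound on $\|q\|_1$, the function $\varphi$ increases whenever $z$ increases by one and $v$ changes by a sign vector.

Let $\omega_d=(W_1,\dots,W_d)$. Induction gives $-\omega_d\in Q_d=Q_d(0)$ and, using (5.4), $\omega_d\in Q_d(e)$. So $q_0=-\omega_d$ and $q_1'=\omega_d$ define a path of length one from $0$ to $e$. A path that goes back and forth between these two points is called **idle**.

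For an integer $a$, let $P_d(a)\in\mathbb Z^d$ be $(0,a)$ if $a$ is even and $(e,a)$ if $a$ is odd. Let $T_d(a)$ be the least length of a $Q_d$-path from $0$ to $P_d(a)$, or $\infty$ if there is none. A finite $T_d(a)$ is at least $|a|$ and has the parity of $a$.

**Lemma 5.3.2.** For integers $d\ge1$ and $a\ge0$, there are $Q_d$-paths from $P_d(-a)$ to each of the following points:

(a) $P_d(a)$, of length $2a$;

(b) $P_d(a+1)$, of length $2a+1$;

(c) $P_d(a+2h)$, of length $2(a+h)$, provided that $d\ge2$, $h\ge2$ is even, and $T_{d-1}(6h)\le a$.

The path in (c) avoids the origin. Both it and its reverse satisfy $\|u_t\|_1+2g_d(v_t)\ge a$ for $t\ge1$.

*Proof.* We begin with a general construction. Take two $Q_{d-1}$-paths of the same length $\ell$, the first ending and the second starting at a point $v^\circ$. Suppose that $g_{d-1}(v^\circ)=2W_dh$ for an integer $h$.

Concatenate the paths and append a coordinate $z$ that rises from $h-\ell$ to $h+\ell$. Replace each vector $q$ used by the first path by $(2q,-W_d)$, and each one used by the second by $(q,W_d)$. Since $\varphi$ increases and vanishes at the junction, these vectors are maximizers by (5.4).

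In the first $d-1$ coordinates, doubling changes no signs, and $\pi$ vanishes at the junction. The last entry of $\pi$ rises from $0$ to $2\ell W_d$ and returns to $0$. The last entry of every $u_t$ is a positive odd multiple of $W_d$. We have therefore built a $Q_d$-path.

For (a), use two idle paths with $\ell=a$, $v^\circ=0$ and $h=0$.

For (b), keep the first half of the path in (a). Insert a step from $0$ to $e$ using $-\omega_d$ and $\omega_d$. In this step $u>0$ and $\pi$ is unchanged. Then lift an idle path of length $a$ starting at $e$, using the vectors $(q,W_d)$. This is allowed because $\varphi>0$ along it.

For (c), take $v^\circ=P_{d-1}(6h)$, for which $g_{d-1}(v^\circ)=6hW_{d-1}=2W_dh$, and take $\ell=a+h$. The first path idles for $\ell-T_{d-1}(6h)$ steps. This number has the parity of $a$, so the idling ends at $0$. The path then follows a shortest path to $v^\circ$. The second path is the reverse of the first.

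In (c), $z$ vanishes only $h$ steps before the junction, when coordinate $d-1$ is at least $5h$. So the origin is avoided. At every point, the last entry of $\pi$ plus $2W_d|z|$ is at least $2aW_d$. The last entries of the adjacent vectors $u$ differ from that of $\pi$ by $W_d$. By (5.3), in either direction of travel, $\|u_t\|_1+2g_d(v_t)\ge(2a-1)W_d\ge a$. □

**Lemma 5.3.3.** For every $d\ge1$ there is a constant $C_d$ such that $T_d(a)\le C_d\,a^{(d+1)/d}$ for all $a\ge1$.

*Proof.* We use induction on $d$. For $d\ge2$, the induction hypothesis gives $\kappa_d>0$ such that
$$1\le h\le\kappa_d\,a^{(d-1)/d}\quad\Longrightarrow\quad 6h\le T_{d-1}(6h)\le a. \tag{5.5}$$
Follow the reverse of path (a) by path (b) or (c). This moves from $P_d(a)$ to $P_d(a+j)$ in at most $5(a+1)$ steps. The increment $j$ may be $1$ or, when $d\ge2$, any positive multiple of $4$ not exceeding $2\kappa_da^{(d-1)/d}$. For every $d\ge1$, the largest available increment is at least $\kappa(a+1)^{(d-1)/d}$.

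To reach $P_d(\bar a)$ from $0$, use the largest increment for as long as it does not overshoot. Each such move has length at most $Cj\bar a^{1/d}$, and the increments sum to at most $\bar a$. What remains is covered by at most one multiple of $4$ and three unit increments, in at most $20\bar a$ steps. □

**Theorem 5.3.4.** For every $m\ge1$ there are a linear program with $m$ equality constraints, parameters $\xi,\eta$ satisfying Assumption 1, and a run of FWLP such that
$$\rho_k\ge\kappa\,k^{-1/(m+1)}\qquad\text{for all }k\ge1 .$$
The run never evaluates $\operatorname{sgn}(0)$.

*Proof.* Suppose first that $m\ge2$. Given $a_i$, let $h_i$ be the largest even integer not exceeding $\kappa_m(a_i-4)^{(m-1)/m}$, and set $a_{i+1}=a_i-4+2h_i$. Choose the integer $a_0$ large enough that $h_0\ge4$. Then
$$\kappa\,a_i^{(m-1)/m}\le h_i\le a_{i+1}-a_i\le a_i. \tag{5.6}$$

Round $i$ consists of two paths from Lemma 5.3.2(c), which exist by (5.5). The first has $(a,h)=(a_i-4,2)$ and is reversed, so it goes from $P_m(a_i)$ to $P_m(4-a_i)$. The second has $(a,h)=(a_i-4,h_i)$ and ends at $P_m(a_{i+1})$. The round has length at most $5a_i$.

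Precede round $0$ by the final part of path (a) for $a=a_0$, starting at the point $e$, and label that point $k=1$. The resulting sequence avoids the origin and is an orbit of $\mathcal C=Q_m+Q_m$, for which $g=2g_m$. By Lemmas 5.2.1 and 5.3.2, the corresponding run has $k\rho_k\ge a_i-4$ throughout round $i$. In that round, (5.6) gives
$$k\le a_0+5\sum_{l\le i}a_l\le a_0+Ca_i^{1/m}\sum_{l\le i}(a_{l+1}-a_l)\le Ca_i^{(m+1)/m}.$$
Hence $k\rho_k\ge\kappa k^{m/(m+1)}$. The finitely many earlier iterations are covered by $k\rho_k\ge\gamma$.

For $m=1$, take $A=(3/2,\,-1/2)$, $b=1/2$, $c=0$ and $\xi=\eta=1$. Assumption 1 holds with $x^*=(1/3,0)$ and $y^*=0$. Start from $x_1=(1/6,0)$ and $y_1=1$, so that $(u_1,v_1)=(1/4,1)$.

The variable $u$ changes by $-1$, $+1/2$ or $+1$ according as $v$ is positive, zero or negative. From $(u,v)=(1/4,a)$ with $a\ge1$, the variable $v$ falls to $-a$ and then rises, and the state $(1/4,a+1)$ is reached after $4a+1$ steps. During these steps $u\neq0$, $k\le Ca^2$, and $k\rho_k=|u_k|+|v_k|\ge a-1/4$. □

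### 5.4 A lower bound without ties

We now take $m=3$ and write $v=(p,z)$ with $p\in\mathbb Z^2$. Define two types of planar vectors.

| | $f$ | $f^1$ | $f^2$ | $f^3$ | $f^4$ | third entry |
|---|---|---|---|---|---|---|
| Type I | $(7,9)$ | $(0,10)$ | $(-8,-2)$ | $(-7,-9)$ | $(8,-8)$ | $-1$ |
| Type II | $(7,7)$ | $(0,10)$ | $(-8,2)$ | $(7,-9)$ | $(8,4)$ | $+1$ |

The sum $f^1+f^2+f^3+f^4$ equals $-f$ for type I and $f$ for type II.

Let $\mathcal C$ consist of the vectors $f,-f,f^1,\dots,f^4$ of both types, each extended by the third entry of its type, together with the **special** vectors $(9,-9,0)$ and $(-9,-3,0)$. There are 13 distinct vectors. The planar vectors of each type positively span $\mathbb R^2$, so the origin is interior to $\operatorname{conv}\mathcal C$.

Our orbit will only visit points with $|p_1-p_2|=1$. Four of these are
$$p^1=(0,1),\qquad p^2=(-1,0),\qquad p^3=(0,-1),\qquad p^4=(1,0).$$
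All the others lie in the cone generated by $(2,1)$ and $(1,2)$, or in its negative. For each type, we **assign** $f^i$ to $p^i$, $f$ to the points of the cone, and $-f$ to the points of its negative. Let $\theta(p)=0$ at $p^1,\dots,p^4$, and $\theta(p)=|p_2|$ elsewhere.

**Lemma 5.4.1.** Let $p\in\mathbb Z^2$ with $|p_1-p_2|=1$, and let $z\in\mathbb Z+\frac12$. Then $q^\top(p,z)$ has a unique maximizer over $\mathcal C$. If $|z|=\frac12$, it is $(-9,-3,0)$ at $p^2$ and $(9,-9,0)$ at $p^4$. In all other cases it is the extended assigned vector, of type I if $z<\theta(p)$ and of type II if $z>\theta(p)$.

*Proof.* The table lists the largest and second largest inner products with the distinct planar vectors of each type, and the largest inner product with a special vector.

| $p$ | $(2,1)$ | $(1,2)$ | $(-2,-1)$ | $(-1,-2)$ | $p^1$ | $p^2$ | $p^3$ | $p^4$ |
|---|---|---|---|---|---|---|---|---|
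| Type I | 23, 10 | 25, 20 | 23, 18 | 25, 12 | 10, 9 | 8, 7 | 9, 8 | 8, 7 |
| Type II | 21, 20 | 21, 20 | 21, 14 | 21, 11 | 10, 7 | 8, 7 | 9, 7 | 8, 7 |
| Special | 9 | −9 | 21 | 15 | −3 | 9 | 9 | 9 |

Within each type, the largest value is attained only by the assigned vector. By linearity, this extends to the two cones.

Call the two largest values $G_{\rm I}(p)$ and $G_{\rm II}(p)$. Then $G_{\rm I}-G_{\rm II}=2\theta$. The best scores of the two types are $G_{\rm I}-z$ and $G_{\rm II}+z$, so type I wins when $z<\theta$ and type II wins when $z>\theta$. The winning score is at least $G_{\rm II}+|z|$.

A special vector scores at most $G_{\rm II}$, except at $p^2$ and $p^4$. There its score $9$ competes with $8+|z|$. □

Fix a type. A **planar step** subtracts from $w\in\mathbb Z^2$ the vector assigned to $p$, and then adds $\operatorname{sgn}(w)$ to $p$. Let $\sigma_a=(a-1,a)$.

**Lemma 5.4.2.** For type I, let $w_0=(-2,7)$, $a\ge1$ and $a'=a+1$. For type II, let $w_0=(-3,6)$, $a\ge2$ and $a'=a-1$. In both cases, $3a+a'$ planar steps lead from $(w_0,\sigma_a)$ to $(w_0,\sigma_{a'})$, and no entry of $w$ vanishes.

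During this **cycle**, $p$ descends diagonally to $(-a,1-a)$, steps to $(1-a,-a)$, ascends diagonally to $(a',a'-1)$, and steps to $\sigma_{a'}$.

*Proof.* Let $w_1=w_0-f^1-f^2$, which is $(6,-1)$ for type I and $(5,-6)$ for type II. Using $\sum_if^i=(a-a')f$, we compute $w$ along the stated route.

| Step taken at | $w$ after the step | Signs |
|---|---|---|
| the $j$th point of the cycle, $1\le j\le a-1$ | $w_0-jf$ | $(-,-)$ |
| $p^1$ | $w_0-f^1-(a-1)f$ | $(-,-)$ |
| $j$ steps after $p^2$, $0\le j\le2a-2$ | $w_1+(j-a+1)f$ | $(-,-)$, $(+,-)$, $(+,+)$ for $j<a-1$, $j=a-1$, $j>a-1$ |
| $p^3$ | $w_0+f^4+(a'-1)f$ | $(+,+)$ |
| $j$ steps after $p^4$, $0\le j\le a'-1$ | $w_0+(a'-1-j)f$ | $(+,+)$ for $j<a'-1$, then $(-,+)$ |

These signs generate exactly the stated route. □

**Theorem 5.4.3.** There is a linear program with 3 equality constraints and 14 variables, satisfying Assumption 1 with $\xi=\eta=1$, that has the following property. For all starting points in a nonempty relatively open subset of $\mathcal X\times\mathcal Y$, the run of FWLP is tie-free and
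$$\lim_{k\to\infty}k^{1/3}\rho_k=(3/4)^{2/3}.$$

*Proof.* We describe an orbit in rounds $N=2,3,\dots$. Put
$$t_0=N^2-N,\qquad t_1=2t_0-1,\qquad t_2=t_1+N,\qquad t_3=4N^2-4 .$$
Round $N$ has steps $t=0,\dots,t_3-1$ and starts from
$$u=(-3,\ 6,\ \tfrac52-t_0),\qquad v=(0,\ 1,\ \tfrac12). \tag{5.7}$$
It uses the following schedule:

- the assigned vector of type II at $t=0$ and for $t_2<t<t_3$;
- the special vectors $(-9,-3,0)$ at $t=1$ and $(9,-9,0)$ at $t=t_1$;
- the assigned vector of type I at all other times.

We first compute the sequence produced by this schedule, and then check that every scheduled vector is the unique maximizer.

*The first two coordinates.* After steps $0$ and $1$, the planar part $w$ of $u$ equals $(-3,-4)$ and $(6,-1)$. The planar state is now the same as after two steps of the type I cycle with $a=1$. The type I cycles with $a=1,\dots,N-1$ have total length $t_2$, and the last of them visits $p^4$ at time $t_2-N=t_1$.

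The special vector used at $t_1$ shifts $w$ by $(-1,1)$ relative to that cycle, which changes none of its remaining signs. At time $t_2$ we therefore have $p=\sigma_N$ and $w=(-3,8)$. Step $t_2$ gives
$$w=(-3,8)-(7,9)=(-3,6)-(7,7).$$
This is also the result of the first step of the type II cycle with $a=N$. The type II cycles with $a=N,\dots,2$ have total length $2N^2+N-3=t_3-t_2$. They end at $w=(-3,6)$ and $p=(0,1)$.

*The third coordinate.* After step $t$, the third entry of $u$ is
$$\begin{cases}\frac32-t_0,&t=0,\\ t-t_0+\frac12,&1\le t<t_1,\\ t-t_0-\frac12,&t_1\le t\le t_2,\\ N^2-\frac32-(t-t_2),&t_2\le t<t_3.\end{cases} \tag{5.8}$$
Hence the value of $z$ at time $t$, before step $t$, is
$$z_t=\begin{cases}\frac12-t,&0\le t\le t_0,\\ t-t_1-\frac12,&t_0\le t\le t_2+N^2-1,\\ t_3-t+\frac12,&t_2+N^2-1\le t\le t_3.\end{cases} \tag{5.9}$$
The round ends with $z=\frac12$ and with the third entry of $u$ equal to $\frac52-N^2-N$. This is the state (5.7) for round $N+1$.

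*The maximizers.* We apply Lemma 5.4.1 at each time.

- At $t=0$ we have $p=p^1$ and $z=\frac12$, which gives type II.
- At $t=1$ and $t=t_1$ we have $z=-\frac12$, with $p=p^2$ and $p=p^4$ respectively. This gives the two special vectors.
- For $1<t<t_1$ we have $z\le-\frac32$, which gives type I.
- For $t_1<t\le t_2$ both entries of $p$ are positive and $\theta(p)=t-t_1>z$, which gives type I.
- For $t_2<t\le t_2+N^2-1$ we have $z>N\ge\theta(p)$, which gives type II.
- At time $t_3-1$ we have $p=p^4$. So at the remaining times $\theta(p)\le t_3-1-t<z$ and $z\ge\frac32$, which gives type II.

The sequence is therefore an orbit with unique maximizers, and Lemma 5.2.1 turns it into a tie-free run.

*The rate.* In round $N$ the vectors $w$ and $p$ are $\mathcal O(N)$, and $g(v)=|z|+\mathcal O(N)$. By (5.8) and (5.9), the absolute values of the third entries of $u$ and $v$ sum to $N^2+\mathcal O(N)$. Thus
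$$k\rho_k=N^2+\mathcal O(N),\qquad k=\tfrac43N^3+\mathcal O(N^2),$$
which gives the limit.

*Other starting points.* All entries of $u_k$ and all scores $q^\top v_k$ are multiples of $\frac12$. Every decision in (5.2) thus has a margin of at least $\frac12$, and also $|z|\ge\frac12$. While the decisions agree, a change of $(x_1,y_1)$ within $\mathcal X\times\mathcal Y$ shifts all $(u_k,v_k)$ by one fixed vector. A small enough change therefore alters no decision and creates no tie. It changes $k\rho_k$ by a bounded amount, so the limit is the same. □

## 6 Conclusions and Future Work

Over all runs on linear programs with $m$ equality constraints, the worst-case convergence exponent of FWLP is exactly $1/(m+1)$. The rate $\mathcal O(1/\sqrt k)$ suggested in [7] therefore holds for every run only when $m=1$, and for $m=3$ it fails even without ties. Since FWLP-P does attain that rate [9], its regularization improves the worst case.

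Several questions remain. For $m\ge2$, our matching lower bound uses adversarial ties, and we have not determined the exact exponent for tie-free runs. For $m=3$ it lies between $1/4$ and $1/3$. Our examples for $m\ge2$ have many optimal solutions, so a faster rate may hold on nondegenerate or random problems such as those tested in [7]. Further averaging of the iterates may also help. Finally, we have not estimated the constant in Theorem 5.1.5, and a bound in terms of a standard condition measure would be useful.
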